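# The Exact Minimax Accuracy of Communication-Efficient Distributed Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider binary linear discriminant analysis (LDA) in dimension $p$, with $n$ observations divided among $k$ machines that cannot afford to transmit $p$-by-$p$ matrices. Li and Zhao (2022) found the limiting accuracy of a two-round estimator when the local sample size $m=n/k$ exceeds $p$. We determine the best possible accuracy when $m$ is far smaller than $p$. Let $k=p^{a}$ and $m=p^{b}$, where $a,b<1<a+b$ and $a/(1-b)$ is not an integer, and put $D=\lfloor a/(1-b)\rfloor$. For any fixed number $r$ of rounds, the limiting minimax accuracy is the Bayes accuracy with the Mahalanobis distance multiplied by $\tanh(rD\theta)$, where $\theta$ depends only on the condition number. An explicit estimator attains this value with at most five vectors per machine and round. No classifier based on $p^{2-c}$ transmitted bits does better, for any $c>0$. We also show that one round gives the centralized accuracy for arbitrary prior probabilities whenever $kp/n$ is bounded, and whenever $p=o(k)$.

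*Key words and phrases:* Chebyshev polynomial, distributed learning, linear discriminant analysis, minimax lower bound, relative efficiency, round elimination.

## 1. Introduction

Large data sets are often held at many sites, and moving them to one place may cost more than analyzing them. Distributed methods therefore exchange short summaries in a few rounds. Examples include averaged least squares (Dobriban and Sheng, 2021), averaged inverse Hessians (Dereziński and Mahoney, 2019), and surrogate likelihoods (Jordan, Lee, and Yang, 2019). A recurring question is how finely the data can be divided before accuracy is lost.

For linear discriminant analysis (LDA), Tian and Gu (2017) studied this question under sparsity. The work closest to ours is that of Li and Zhao (2022), who assumed no sparsity and let $p/n\to0$. Their main theorem gives the limiting accuracy of a two-round estimator when $kp/n\to c\in[0,1)$. That estimator matches centralized LDA if $c=0$ or the classes are equally likely, and loses accuracy otherwise. Their one-shot estimator matches centralized LDA when $c=0$. Both invert local covariance matrices, so neither is defined when $m=n/k<p$.

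In this study, we remove the restriction $kp/n<1$ and optimize over all estimators. When $k$ and $m$ are powers of $p$ with exponents below one, a round of communication turns out to be worth exactly $\lfloor\log k/\log(p/m)\rfloor$ steps of a Krylov iteration with the population covariance matrix, apart from boundary cases. Theorem 1 gives the resulting minimax accuracy, including its constant, for every fixed number of rounds. Theorem 2 shows that one round is fully efficient on either side of this regime, including the whole range of $k$ treated by Li and Zhao.

Our estimator combines known devices. Products of independent samples have been used to estimate matrix polynomials by Agarwal, Bullins, and Hazan (2017), Adams et al. (2018), and Kong and Valiant (2018). The main contribution is the matching impossibility result, which allows arbitrary messages, reuse of the data, and nonlinear classifiers.

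Earlier bounds do not yield this result. Braverman et al. (2016) and Barnes, Han, and Özgür (2020) bound the number of bits for interactive estimation, without distinguishing one round from the next. Dereziński, Epperly, and Meyer (2026) count matrix–vector queries. Arjevani and Shamir (2015) bound the number of rounds under a structural assumption on the algorithm, for data that are not randomly partitioned, and ask for multi-round bounds without that assumption. Our argument borrows tridiagonal hard instances from optimization (Nemirovski and Yudin, 1983), pointer chasing from communication complexity (Nisan and Wigderson, 1993), and the Fisher information of a transcript from Barnes, Han, and Özgür (2020).

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. All proofs are in the Supplementary Material below.

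We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $\preceq$ is the semidefinite order and $M_+$ is the positive part of $M$. A standard Gaussian matrix has independent $N(0,1)$ entries. Limits are taken as $p\to\infty$, and $C$ denotes constants that do not depend on $p$.

## 2. Communication-Efficient Distributed LDA

### 2.1 Centralized LDA and distributed rules

Each of $k$ machines holds $m_j$ independent observations from $N_p(\mu_j,\Sigma)$, for $j=1,2$. Put $m=m_1+m_2$, $n=km$, $\mu_a=(\mu_1+\mu_2)/2$, $\mu_d=\mu_1-\mu_2$, and $\delta^2=\mu_d^\top\Sigma^{-1}\mu_d$. A new observation $H$ comes from class $j$ with probability $\pi_j$. The Bayes rule classifies it correctly with probability

$$A(\delta)=\pi_1\Phi\Big(\frac\delta2-\frac{\log(\pi_2/\pi_1)}{\delta}\Big)+\pi_2\Phi\Big(\frac\delta2+\frac{\log(\pi_2/\pi_1)}{\delta}\Big),$$

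which is continuous and strictly increasing in $\delta$. Centralized LDA attains this value asymptotically when $p/n\to0$ (Li and Zhao, 2022).

An *$r$-round rule* works as follows. In each round, the machines simultaneously send binary words to the hub. A word may be any measurable function of the sender's data, shared randomness, and all words of earlier rounds. Thus, messages from the hub are free. After round $r$, the hub chooses any classifier $\psi:\mathbb R^p\to\{0,1\}$, where the value one means class 1. We write $\mathrm{Acc}(\psi)$ for the probability of classifying $H$ correctly, averaged over the training data. The relative efficiency is $\mathrm{Acc}(\psi)/A(\delta)$.

### 2.2 Distributed LDA by averaging local products

Suppose that the eigenvalues of $\Sigma$ lie in a known interval $[c_1,c_2]$, and set

$$\theta=\log\frac{\sqrt{c_2}+\sqrt{c_1}}{\sqrt{c_2}-\sqrt{c_1}}.$$

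Fix integers $r,D\ge1$ and let $N=rD$. With $T_N$ the Chebyshev polynomial of degree $N$, define

$$R(\lambda)=\frac{1}{\cosh(N\theta)}\,T_N\Big(\frac{c_2+c_1-2\lambda}{c_2-c_1}\Big),\qquad P(\lambda)=\frac{1-R(\lambda)}{\lambda}=\sum_{i=0}^{N-1}\gamma_i\lambda^i. \tag{2.1}$$

Then $R(0)=1$, and $|R|\le1/\cosh(N\theta)$ on $[c_1,c_2]$. We estimate $P(\Sigma)\mu_d$ in place of $\Sigma^{-1}\mu_d$.

Orthonormal within-class contrasts give machine $l$ a set of $m-2$ independent $N_p(0,\Sigma)$ vectors, independent of its class means $\hat\mu_1^{(l)}$ and $\hat\mu_2^{(l)}$. The machine sets one of these vectors aside and calls it $z_l$. From disjoint groups of $\lfloor(m-3)/N\rfloor$ of the others, it forms sample second-moment matrices $\widehat\Sigma_{l,1},\dots,\widehat\Sigma_{l,N-1}$.

**Algorithm 1. $r$-Round Distributed LDA of Depth $D$**

1. In round $t=1,\dots,r$, machine $l$ computes, for $(t-1)D\le i<tD$,
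$$u_{l,i}=\begin{cases}\hat\mu_1^{(l)}-\hat\mu_2^{(l)},& i=0,\\ \widehat\Sigma_{l,i}\,\bar u_{i-1},& i=(t-1)D>0,\\ \widehat\Sigma_{l,i}\,u_{l,i-1},&\text{otherwise},\end{cases}$$
where $\bar u_i=k^{-1}\sum_lu_{l,i}$.
2. It sends $u_{l,tD-1}$ and $\sum_{i=(t-1)D}^{tD-1}\gamma_iu_{l,i}$. In round 1, it also sends $\hat\mu_1^{(l)}$, $\hat\mu_2^{(l)}$, and $z_l$. If $t<r$, the hub broadcasts $\bar u_{tD-1}$.
3. The hub forms the pooled estimates $\hat\mu_a$ and $\hat\mu_d$, together with $\hat\beta=\sum_{i<N}\gamma_i\bar u_i$ and $\hat v=k^{-1}\sum_l(z_l^\top\hat\beta)^2$.
4. Return
$$\hat\psi(H)=\mathbb 1\Big\{(H-\hat\mu_a)^\top\hat\beta>\frac{\hat v}{\hat\beta^\top\hat\mu_d}\log\frac{m_2}{m_1}\Big\}.$$

Each number can be rounded to $O(\log p)$ bits (Section S1), so the algorithm uses $O(kp\log p)$ bits in total.

## 3. Theoretical Properties

### 3.1 What a round of communication can compute

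We use the following conditions.

**(C1)** The parameter $(\mu_1,\mu_2,\Sigma)$ belongs to the set $\mathcal P_p$ on which $c_1I\preceq\Sigma\preceq c_2I$, $\delta_0\le\delta\le\delta_1$, and $\|\mu_a\|\le p$. Here, $0<c_1<c_2$ and $0<\delta_0<\delta_1$ are fixed.

**(C2)** $p/n\to0$, $m\to\infty$, and $m_j/m\to\pi_j\in(0,1)$.

**(C3)** $k=p^{a+o(1)}$ and $m=p^{b+o(1)}$, with $a,b\in(0,1)$.

The bound on $\mu_a$ is needed only for rounding.

**Proposition 1.** *Assume (C1) and (C2), and fix $r$ and $D$. If $\epsilon_p=\{p/m+(p/m)^D\}/k\le1$, then $\mathbb E\|\hat\beta-P(\Sigma)\mu_d\|^2\le C\epsilon_p$ uniformly over $\mathcal P_p$.*

For the converse, we use a chain of regression problems. Fix $\sigma>0$ and a bounded number of dimensions $1=d_0\le d_1\le d_2\le\dots\le p$, with $d_1=p^{1-o(1)}$. *Link $j$* consists of a $d_j\times d_{j-1}$ matrix $O_j$ with independent $N(0,1/d_j)$ entries and, for each machine $l$, the data

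$$E_{jl}\in\mathbb R^{m\times d_{j-1}},\qquad Z_{jl}=E_{jl}O_j^\top+\sigma W_{jl}.$$

The vectors $E_{1l}\in\{\pm1/2\}^m$ are fixed. All other $E_{jl}$ and all $W_{jl}$ are standard Gaussian, and the matrices $O_j,E_{jl},W_{jl}$ are mutually independent. Put $q_j=O_j\cdots O_1\in\mathbb R^{d_j}$. Its squared norm is a product of independent $\chi^2_{d_i}/d_i$ variables, so it is concentrated near one.

**Definition 1.** A *$t$-round protocol for link $j$* uses the data of links $1,\dots,j$ and independent shared randomness $\omega$.

- The variable $\omega$ determines a set $S$ of *exposed* machines, whose data are known to everyone and who do not speak. It also determines the set $\mathcal A$ of machines that speak in round $t$.
- Words are sent as in Section 2.1, in a prefix-free code. Their total length is $B$.
- The output is an orthogonal projection $\Pi$ on $\mathbb R^{d_j}$. It may depend on $\omega$, the words, the exposed data, and the whole of links $1,\dots,j-1$.

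A sequence of protocols is *cheap* if, for some $c>0$,
$$\mathbb E\{B/p^2+m|S|/p+\operatorname{rank}(\Pi)/p\}=O(p^{-c}).$$

**Proposition 2.** *Assume (C3), fix $r$, and let $D=\lfloor a/(1-b)\rfloor$. Every cheap sequence of $r$-round protocols for link $rD+1$ satisfies $\mathbb E\|\Pi q_{rD+1}\|^2\to0$.*

### 3.2 Relative efficiency

**Theorem 1.** *Assume (C1)–(C3), fix $r\ge1$, and let $D=\lfloor a/(1-b)\rfloor$.*

*(i) Suppose that $(p/m)^D=o(k)$, which is automatic unless $a/(1-b)$ is an integer. Then, uniformly over $\mathcal P_p$, Algorithm 1 satisfies*
$$\mathrm{Acc}(\hat\psi)\ge A\{\delta\tanh(rD\theta)\}-o(1).$$

*(ii) For any $c>0$, every sequence of $r$-round rules with at most $p^{2-c}$ bits in total satisfies*
$$\limsup_{p\to\infty}\ \inf_{\mathcal P_p}\mathrm{Acc}(\psi)\le A\{\delta_0\tanh(rD\theta)\}.$$

*Consequently, under the condition in (i) and for $0<c<1-a$,*
$$\lim_{p\to\infty}\ \sup_\psi\ \inf_{\mathcal P_p}\mathrm{Acc}(\psi)=A\{\delta_0\tanh(rD\theta)\}, \tag{3.1}$$
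*where the supremum is over the rules in (ii).*

The limit is a step function of $(a,b)$. It is unchanged when the budget grows from $O(kp\log p)$ to $p^{2-c}$ bits, and it is strictly below the centralized value $A(\delta_0)$ for every fixed $r$. A method that multiplies by $\Sigma$ once per round is optimal when $D=1$, but needs $D$ times as many rounds in general. For $rD=1$, the factor $\tanh\theta=2\sqrt{c_1c_2}/(c_1+c_2)$ is the Kantorovich constant in the analysis of the independence rule by Bickel and Levina (2004).

**Theorem 2.** *Assume (C1) and (C2). Suppose that either (a) $(p/m)^D=o(k)$ for every fixed $D$, or (b) $p=o(k)$. Then there is a one-round procedure, with at most $5p$ real numbers sent by each machine, whose relative efficiency tends to one uniformly over $\mathcal P_p$.*

Because $(p/m)^D/k=(kp/n)^{D-1}p/n$, case (a) holds whenever $kp/n$ is bounded. Hence, the loss found by Li and Zhao (2022) for $c>0$ and $\pi_1\ne1/2$ can be avoided, even in one round. Case (a) also holds when $k$ grows polynomially and $m=p^{1-o(1)}$. By Theorem 1, this exponent of $m$ cannot be lowered when $0<a<1$.

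## 4. Numerical Illustration

Let $n=p^{1.3}$, $k=p^a$, $c_2/c_1=25$, $\delta_0=2$, and $\pi_1=1/2$. Then $D=\lfloor a/(a-0.3)\rfloor$. The table gives the limit (3.1) divided by $A(2)$. The entries are evaluations of the formula, not simulations.

| Number of machines | $D$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $0.40<a<0.45$ | 3 | 0.950 | 0.996 | 0.9996 |
| $0.45<a<0.60$ | 2 | 0.890 | 0.978 | 0.996 |
| $0.60<a<1$ | 1 | 0.772 | 0.890 | 0.950 |

Local covariance matrices are singular for $a>0.3$. By Theorem 2, the efficiency is one for $a\le0.3$ and again for $1<a<1.3$. Thus, with a few vectors per machine, efficiency is not monotone in the number of machines.

## 5. Discussion

We have found the limiting minimax accuracy of distributed LDA for small local samples and any fixed number of rounds. One case of (C3) remains open. If $a/(1-b)$ equals the integer $D$ and $(p/m)^D/k$ does not vanish, our proofs only place the accuracy between the values for $D-1$ and $D$. We have also not treated a growing number of rounds or the rate of convergence in (3.1). Finally, Algorithm 1 uses the bounds $c_1$ and $c_2$, and an adaptive version would be useful in practice.

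## Supplementary Material

### S1. Proof of Proposition 1

Put $x=p/m$, and let $\operatorname{Var}$ denote the trace of the covariance matrix. Let $u$ be independent of $\widehat\Sigma=\widehat\Sigma_{l,i}$. Then $\mathbb E(\widehat\Sigma u\mid u)=\Sigma u$, and

$$\mathbb E\{\|(\widehat\Sigma-\Sigma)u\|^2\mid u\}=\frac{\operatorname{tr}(\Sigma)\,u^\top\Sigma u+u^\top\Sigma^2u}{\lfloor(m-3)/N\rfloor}\le Cx\|u\|^2.$$

Hence, $\operatorname{Var}(\widehat\Sigma u)\le c_2^2\operatorname{Var}(u)+Cx\,\mathbb E\|u\|^2$.

In round 1, $\operatorname{Var}(u_{l,0})\le Cx$ and at most $D-1$ multiplications follow. Thus, $u_{l,i}$ has mean $\Sigma^i\mu_d$ and variance at most $C(x+x^D)$. In round $t\ge2$, condition on $v=\bar u_{(t-1)D-1}$. The vectors $u_{l,i}$ are then independent over $l$, with mean $\Sigma^{i-(t-1)D+1}v$ and variance at most $C(x+x^D)\|v\|^2$. Averaging divides the variance by $k$. Induction on $t$ gives $\mathbb E\|\bar u_i-\Sigma^i\mu_d\|^2\le C\epsilon_p$ for all $i<N$, which proves the proposition. ∎

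All transmitted numbers have fourth moments bounded by a power of $p$. Truncating them at $\pm p^{C}$ for large $C$, and rounding to multiples of $p^{-2}$, changes each transmitted vector by $O(p^{-3/2})$ in root mean square. The induction above absorbs these errors, and none of the limits below is affected.

### S2. Auxiliary lemmas

We use two standard facts (Wainwright, 2019, Chaps. 2 and 6). A real $\lambda$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with parameter $\lambda$. For $m\le d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$.

We also use the *rectangle property*. Suppose that the machines have independent private variables, and that each word is a function of the sender's variables and earlier words. A given transcript occurs exactly when each machine would produce its own words in response to the others. Given the transcript, the private variables therefore remain independent, and each has its original law restricted to that machine's event.

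**Lemma 1.** *Let $W$ be a standard Gaussian matrix with $m$ rows, independent of a $\sigma$-field $\mathcal C$. Let $M$ be a binary string of length $|M|$ whose possible values, given $\mathcal C$, are prefix-free. Let $\mathcal G\subset\sigma(\mathcal C,M)$.*

*(i) If $g$ is a $\mathcal C$-measurable, $\lambda$-Lipschitz map into a Euclidean space and $\mathbb E\{g(W)\mid\mathcal C\}=0$, then $\mathbb E\|\mathbb E\{g(W)\mid\mathcal G\}\|^2\le2\lambda^2\,\mathbb E|M|$.*

*(ii) $\mathbb E\operatorname{tr}\{\mathbb E(W^\top W\mid\mathcal G)-2mI\}_+\le4\,\mathbb E|M|$.*

*Proof.* By convexity, we may take $\mathcal G=\sigma(\mathcal C,M)$. Condition on $\mathcal C$, and consider a value of $M$ with probability $\varpi$. Jensen's inequality gives $\mathbb E(X\mid M)\le\log\mathbb Ee^X+\log(1/\varpi)$.

Taking $X=v^\top g(W)$ and optimizing over $v$ gives $\|\mathbb E(g\mid M)\|^2\le2\lambda^2\log(1/\varpi)$.

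Next, take $X=\operatorname{tr}(VW^\top W)/4$ for a fixed projection $V$. Then $\log\mathbb Ee^X=m\operatorname{rank}(V)(\log2)/2$, so $\operatorname{tr}[V\{\mathbb E(W^\top W\mid M)-2mI\}]\le4\log(1/\varpi)$. Choose $V$ to project onto the positive eigenspace.

Both claims follow because the entropy of $M$ is at most $\mathbb E|M|$. ∎

**Lemma 2** (see Tropp, 2011). *Let $Y_1,Y_2,\dots$ be a finite adapted sequence of symmetric matrices of order at most $p$, with $\mathbb E(e^{Y_i}\mid\text{past})\preceq I$. Then $\sum_iY_i\preceq\zeta I$ for a random variable $\zeta\ge0$ with $\mathbb E\zeta\le\log(1+p)$.*

*Proof.* Lieb's theorem states that $X\mapsto\operatorname{tr}\exp(M+\log X)$ is concave on positive definite matrices. Applying it successively gives $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le p$. Take $\zeta=\max\{0,\lambda_{\max}(\sum_iY_i)\}$, so that $\mathbb Ee^\zeta\le1+p$. ∎

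### S3. Proof of Proposition 2

Let $\mathsf H(j,t)$ be the statement that $\mathbb E\|\Pi q_j\|^2\to0$ for every cheap sequence of $t$-round protocols for link $j$. Let $\mathsf H(j,t,\alpha)$ be the same statement restricted to sequences with $\mathbb E|\mathcal A|=O(p^\alpha)$. The next lemma removes one link and, in exchange, reduces the number of last-round speakers by a factor of about $m/p$.

**Lemma 3.** *If $j\ge2$, $t\ge1$, and $\alpha'>\alpha-(1-b)$, then $\mathsf H(j-1,t,\alpha')$ implies $\mathsf H(j,t,\alpha)$.*

We first deduce the proposition. With no rounds, the posterior law of $q_1$ is Gaussian with covariance at most $I/d_1$. Its mean has expected squared norm at most $m\,\mathbb E|S|/(4\sigma^2d_1)$. This proves $\mathsf H(1,0)$.

Suppose that $\mathsf H(j,t-1)$ holds. If $\alpha<1-b$, exposing all of $\mathcal A$ keeps a sequence cheap and makes round $t$ unnecessary. Thus, $\mathsf H(j,t,\alpha)$ holds for all $\alpha<1-b$. Applying Lemma 3 $D$ times gives $\mathsf H(j+D,t,\alpha)$ for all $\alpha<(D+1)(1-b)$. Because $a<(D+1)(1-b)$, this implies $\mathsf H(j+D,t)$. Induction gives $\mathsf H(rD+1,r)$, as required.

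*Proof of Lemma 3.* Steps 1–4 show that $q_j$ can be located only if $q_{j-1}$ is correlated with certain vectors that individual machines can compute. Steps 5 and 6 show that fewer speakers suffice to supply such vectors.

Take a cheap sequence with exponent $c$, reduced if necessary so that $c<1-a$. Let $\eta=p^{-\gamma}$, where
$$0<5\gamma<\min\{c,\ 1-b,\ \alpha'-\alpha+1-b\}.$$
Write $d=d_j$, $O=O_j$, and $E_l=E_{jl}$, and put
$$q=q_{j-1}\mathbb 1\{\|q_{j-1}\|\le2\},\qquad U_l=\frac{E_l}{2\sqrt d}\,\mathbb 1\{\|E_l\|\le2\sqrt d\}.$$
Let $\mathcal Y$ be generated by $\omega$ and links $1,\dots,j-1$.

Let $[M]_x$ denote $M$ with its singular values clipped at $x$. This map is a projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. For $W\in\mathbb R^{m\times d}$, define $\phi=(\phi_1,\phi_2)$ by
$$\phi_1(W)=[W/\sqrt d\,]_2,\qquad\phi_2(W)=[\phi_1(W)\phi_1(W)^\top-I]_\eta.$$
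Then $\phi$ is $5/\sqrt d$-Lipschitz.

Because $\sqrt{m/d}=o(\eta)$, the clipping of a standard Gaussian $W$ and the truncations above are active with probability smaller than every power of $p$. All quantities involved have polynomially bounded moments, so these operations change the expectations below by $o(1)$.

**Step 1: an enlarged transcript.** Let $h_*=\lceil4/(1-b)\rceil$ and $s=\sigma^2/(h_*+1)$. For $l\notin S$, take independent standard Gaussian matrices $W_l^{-1},W_l^0,\dots,W_l^{h_*}$, where the superscripts are indices, and set
$$Z_l^h=E_lO^\top+\sqrt s\sum_{i=h}^{h_*}W_l^i,\qquad0\le h\le h_*+1.$$
We identify $Z_l^0$ with the observed matrix $Z_{jl}$. For $0\le h\le h_*$, put $\Delta_{lh}=\phi(W_l^h)-\phi(W_l^{h-1})$.

Call the original words *level 0*. Suppose that words of levels $0,\dots,h$ have been defined. Let $\mathcal F_{h,\tau}$ be generated by $\mathcal Y$, $O$, the exposed data, all $E_l$, all $Z_l^i$ with $i>h$, and the words of levels at most $h$ from rounds at most $\tau$. For $1\le\tau\le t$, define
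$$(G_{lh\tau},\Xi_{lh\tau})=\mathbb E(\Delta_{lh}\mid\mathcal F_{h,\tau})-\mathbb E(\Delta_{lh}\mid\mathcal F_{h,\tau-1}),\qquad Q_{lh\tau}=\frac{G_{lh\tau}G_{lh\tau}^\top+\Xi_{lh\tau}^2}{80}.$$
We have $\mathbb E(\Delta_{lh}\mid\mathcal F_{h,0})=0$, $\|G_{lh\tau}\|\le8$, and $\|\Xi_{lh\tau}\|\le4\eta$. Hence, $0\preceq Q_{lh\tau}\preceq I_m$.

If $h<h_*$, select each eigenpair $(\lambda,u)$ in an orthonormal decomposition of $Q_{lh\tau}$ with probability $\min(1,\lambda/\eta^2)$, using fresh independent coins. The *level-$(h+1)$ word* of machine $l$ in round $\tau$ lists the selected vectors $u$, with coordinates rounded to multiples of $p^{-4}$. It needs $Cm\log p$ bits per vector and one closing bit.

For each selected $u$, multiply its rounded version by $U_l^\top$, round again, and call the result $\hat v$. Then $\|\hat v-U_l^\top u\|\le p^{-3}$.

The construction has the following locality property.

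> **(L)** The pair $(G_{lh\tau},\Xi_{lh\tau})$ is a function of $\omega$, the exposed data, machine $l$'s data on earlier links, $E_l$, $Z_l^{h+1}$, the level-0 words before round $\tau$, and machine $l$'s own words of levels at most $h$ through round $\tau$. Given $\mathcal F_{h,\tau-1}$, these pairs are independent over $l$ and have mean zero.

To see this, use induction on $h$. Given $\mathcal F_{h,0}$, the private variables of machine $l$ are $W_l^{-1},\dots,W_l^h$ and its coins for levels at most $h$. They are independent across machines and have a fixed law. The machine's words of levels at most $h$ are functions of these variables and the listed quantities. The rectangle property now gives (L).

In particular, a machine uses $O$ only through $Z_l^0,\dots,Z_l^{h_*}$ when forming its words. Induction on $h$ also shows that $Q_{lht}=0$ for $l\notin\mathcal A$.

**Step 2: the levels shrink.** Let $B_h$ be the expected total length of the level-$h$ words. Fix $l$ and $h$. Let $\mathcal C$ be generated by all the underlying independent variables, with the pair $(W_l^h,W_l^{h-1})$ replaced by its sum. Given $\mathcal C$, $\Delta_{lh}$ is an odd, $C/\sqrt d$-Lipschitz function of the standard Gaussian matrix $(W_l^h-W_l^{h-1})/\sqrt2$.

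Every $Z_l^i$ with $i\ne h$ is $\mathcal C$-measurable, and so are all words of levels below $h$. The level-$h$ words of the other machines are determined by $\mathcal C$ and the concatenation $M$ of machine $l$'s level-$h$ words. Hence, $\mathcal F_{h,t}\subset\sigma(\mathcal C,M)$. Lemma 1(i) and the orthogonality of martingale increments give
$$\sum_{l,\tau}\mathbb E\operatorname{tr}Q_{lh\tau}\le CB_h/d.$$
For large $p$, it follows that
$$B_{h+1}\le\frac{Cm\log p}{\eta^2d}B_h+tk\le p^{-(1-b)/2}B_h+tk.$$
Because $B_0=O(p^{2-c})$, we obtain $B_{h_*}\le Ck$ and
$$\sum_{l,\tau}\mathbb E\operatorname{tr}Q_{lh_*\tau}=o(\eta),\qquad\mathbb E(\text{number of vectors }\hat v)\le\eta^{-2}p^{1-c+o(1)}. \tag{S.1}$$

**Step 3: curvature of the posterior.** Let $\mathcal B$ be generated by $\mathcal Y$, the exposed data, all $E_l$, and the words of all levels. Put $\mathcal F=\sigma(\mathcal B,O)=\mathcal F_{h_*,t}$. The output $\Pi$, the vector $q$, and all $\hat v$ are $\mathcal B$-measurable. By (L) and the rectangle property, the density of $O$ given $\mathcal B$ is
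$$f(O)\propto\exp\Big(-\frac d2\|O\|_F^2-\sum_{l\in S}\frac{\|Z_{jl}-E_lO^\top\|_F^2}{2\sigma^2}\Big)\prod_{l\notin S}f_l(E_lO^\top).$$
Here, $f_l(X)=\mathbb E_W\chi_l(X+\sqrt sW)$, where $\chi_l(Z)\in[0,1]$ is the probability that machine $l$ produces its observed words when $Z_l^{h_*}=Z$. Each $f_l$ is positive and smooth with bounded derivatives, which justifies the integrations by parts below.

Let $w\in\mathbb R^{d_{j-1}}$ be $\mathcal B$-measurable, with $\|w\|\le2$. Write $\partial_i$ for differentiation in $O$ along $e_iw^\top$, and let $g=(\partial_i\log f)_{i\le d}$. Differentiating the Gaussian kernels gives
$$d^{-2}\,\mathbb E\|g\|^2=-d^{-2}\,\mathbb E\sum_i\partial_i^2\log f=\mathbb E\|w\|^2+\mathbb E\,w^\top\Gamma w, \tag{S.2}$$
where, with $W_l=W_l^{h_*}$ and $\bar W_l=\mathbb E(W_l\mid\mathcal F)$,
$$\Gamma=\frac1{sd}\sum_{l\notin S}E_l^\top\Big\{\frac{\bar W_l\bar W_l^\top}d-\mathbb E\Big(\frac{W_lW_l^\top}d-I\,\Big|\,\mathcal F\Big)\Big\}E_l+\frac1{\sigma^2d}\sum_{l\in S}E_l^\top E_l.$$

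We claim that, for a constant $C_1$ and every such $w$,
$$\mathbb E\,w^\top\Gamma w\le\mathbb E\,w^\top Kw+o(1),\qquad K=\frac{C_1}\eta\Big(\sum\hat v\hat v^\top+\sum_{l\in S}U_l^\top U_l\Big). \tag{S.3}$$

The field $\mathcal F$ is contained in the field generated by $\mathcal F_{h,t}$ and the coins for levels above $h$. Those coins are independent of $(\Delta_{lh},\mathcal F_{h,t})$. Also, $W_l^{-1}$ is independent of $\mathcal F$. Telescoping over $h$ therefore gives
$$\mathbb E\{\phi(W_l)\mid\mathcal F\}=\mathbb E\phi(W_l^{-1})+\mathbb E\Big\{\sum_{h,\tau}(G_{lh\tau},\Xi_{lh\tau})\,\Big|\,\mathcal F\Big\}.$$
The first term is smaller than every power of $p$, because its unclipped version is zero. Since $w$ and $U_l$ are $\mathcal F$-measurable, Jensen's inequality yields
$$\mathbb E\,w^\top\Gamma w\le C\sum_{l,h,\tau}\mathbb E\|G_{lh\tau}^\top U_lw\|^2-\frac4s\sum_{l,h,\tau}\mathbb E\,w^\top U_l^\top\Xi_{lh\tau}U_lw+C\,\mathbb E\sum_{l\in S}\|U_lw\|^2+o(1). \tag{S.4}$$

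Fix $h$. By (L), the matrices $X_{l\tau}=-U_l^\top\Xi_{lh\tau}U_l/(8\eta)$, ordered by round and then by machine, are martingale differences of norm at most $1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, Lemma 2 applies to $X_{l\tau}-X_{l\tau}^2$. Using $U_lU_l^\top\preceq I$, we get
$$-\sum_{l,\tau}U_l^\top\Xi_{lh\tau}U_l\preceq\frac1{8\eta}\sum_{l,\tau}U_l^\top\Xi_{lh\tau}^2U_l+8\eta\zeta I.$$
The first two terms of (S.4) therefore total at most
$$\frac C\eta\sum_{l,h,\tau}\mathbb E\,w^\top U_l^\top Q_{lh\tau}U_lw+o(1). \tag{S.5}$$
By (S.1), level $h_*$ contributes $o(1)$.

For $h<h_*$, condition on $\mathcal F_{h,t}$. Consider an eigenpair $(\lambda,u)$ with $\lambda<\eta^2$. Let $v=U_l^\top u$, let $\varpi=\lambda/\eta^2$, and let $\iota$ indicate selection. For $x=\|v\|^2\le1$,
$$\mathbb Ee^{(\varpi/2-\iota)x}\le\exp\{\varpi(x/2-1+e^{-x})\}\le1.$$
Thus, Lemma 2 applies to the matrices $(\varpi/2-\iota)vv^\top$. Eigenpairs with $\eta^2\le\lambda\le1$ are always selected. Hence,
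$$\sum_{l,\tau}U_l^\top Q_{lh\tau}U_l\preceq2\sum_{\text{selected}}vv^\top+2\eta^2\zeta'I,\qquad\mathbb E\zeta'\le\log(1+p).$$
Finally, $vv^\top\preceq2\hat v\hat v^\top+2p^{-6}I$, and there are at most $Ckm$ vectors. Substitution in (S.5) proves (S.3).

**Step 4: from $q_j$ to $q_{j-1}$.** For $M\succeq0$, define
$$\Psi(M)=\min_w\{\|q-w\|^2+w^\top Mw\}=q^\top M(I+M)^{-1}q.$$
This function is increasing and concave in $M$. Take $w=(I+K)^{-1}q$, which is $\mathcal B$-measurable and has norm at most 2.

Integration by parts gives $\mathbb E\,g^\top VOw=-\mathbb E(\|w\|^2\operatorname{tr}V)$ for $V=I$ and for $V=\Pi$. Put $y=g/d+Ow$. Then (S.2) gives
$$\mathbb E\|y\|^2=\mathbb E\,w^\top\Gamma w+\mathbb E(\|Ow\|^2-\|w\|^2).$$
Moreover, $\mathbb E\|\Pi Ow\|^2=\mathbb E\,y^\top\Pi Ow+\mathbb E(\|w\|^2\operatorname{tr}\Pi)/d$, so
$$\mathbb E\|\Pi Ow\|^2\le\mathbb E\|y\|^2+8\,\mathbb E\operatorname{rank}(\Pi)/d.$$

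Now $\mathbb E\|Oq\|^2=\mathbb E\|q\|^2$, $\mathbb E\|O\|^4\le C$, and $\|q-w\|^2\le\Psi(K)\le4$. By the Cauchy–Schwarz inequality, both $\mathbb E(\|Ow\|^2-\|w\|^2)$ and $\mathbb E\|O(q-w)\|^2$ are at most $C\{\mathbb E\Psi(K)\}^{1/2}$. Together with (S.3), this proves
$$\mathbb E\|\Pi q_j\|^2\le C\{\mathbb E\Psi(K)\}^{1/2}+o(1). \tag{S.6}$$

**Step 5: averaging the last round.** Write $K=K_0+\sum_{l\in\mathcal A}K_l$, where $K_l$ collects the vectors $\hat v$ of machine $l$ from round $t$. Let $\mathcal G$ be generated by $\mathcal Y$, $O$, the exposed data, and the level-0 words and lists of vectors $\hat v$ from rounds before $t$. Both $q$ and $K_0$ are $\mathcal G$-measurable. Put $\bar K_l=\mathbb E(K_l\mid\mathcal G)$.

The vectors $u$ selected from one matrix are orthonormal, so $K_l\preceq C_2(E_l^\top E_l+mI)/(\eta d)$ for a constant $C_2$. It follows that $\bar K_l\preceq\rho I+P_l$, where
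$$\rho=\frac{3C_2m}{\eta d},\qquad P_l=\frac{C_2}{\eta d}\{\mathbb E(E_l^\top E_l\mid\mathcal G)-2mI\}_+.$$
Apply Lemma 1(ii) to $E_l$, with $\mathcal C$ generated by all the other underlying variables. For $M$, take machine $l$'s level-0 words and vectors $\hat v$ before round $t$, each vector costing $Cp\log p$ bits. With (S.1), this gives
$$\mathbb E\sum_{l\in\mathcal A}(\operatorname{tr}\bar K_l+\operatorname{tr}P_l)\le\eta^{-3}p^{1-c+o(1)}. \tag{S.7}$$

Let $M_l=\rho(\rho I+P_l)^{-1}$ and $K_l'=M_l\bar K_lM_l$. Then $K_l'\preceq\rho I$, $\operatorname{tr}K_l'\le\operatorname{tr}\bar K_l$, and
$$\bar K_l\preceq2K_l'+2(I-M_l)\bar K_l(I-M_l)\preceq2K_l'+2P_l.$$
Concavity and monotonicity of $\Psi$ give
$$\mathbb E\Psi(K)\le\mathbb E\Psi(K^*),\qquad K^*=K_0+2\sum_{l\in\mathcal A}(K_l'+P_l). \tag{S.8}$$

**Step 6: a protocol for link $j-1$.** Add all of link $j$, including the auxiliary noise and coins, to the shared randomness. This is allowed because link $j$ is independent of the earlier links. Keep the same exposed set. In rounds before $t$, each machine sends its level-0 word and its vectors $\hat v$, which it can compute by (L).

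Given $\mathcal Y$, $O$, and the exposed data, the collections consisting of $E_l$, the matrices $W_l^h$, and machine $l$'s coins are independent over $l$. By the rectangle property, $\bar K_l$ and $P_l$ depend on earlier links only through machine $l$'s data, the exposed data, and words already sent. Thus, machine $l$ can compute $K_l'$ in round $t$. It can compute $P_l$ already in round $t-1$, because its own rectangle does not involve the other machines' words of that round. If $t=1$, then $P_l=0$.

Using new independent coins, the machines in $\mathcal A$ send the following vectors, rounded to within $p^{-3}$.

- In round $t-1$, machine $l$ sends each eigenvector of $2P_l$ with probability $\min(1,\lambda/\eta)$, where $\lambda$ is its eigenvalue.
- A shared coin retains machine $l$ with probability $2\rho/\eta<1$. Only retained machines speak in round $t$. They send each eigenvector of $2K_l'$ with probability $\lambda/(2\rho)$.

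In both cases, an eigenvector $v$ is sent with overall probability $\varpi_v=\min(1,\lambda/\eta)$. Let $\Pi'$ project onto the span of the vectors so sent and the range of $K_0$.

By (S.1) and (S.7), the expected rank of $\Pi'$ is at most $\eta^{-4}p^{1-c+o(1)}$, and the expected number of bits is at most $\eta^{-4}p^{2-c+o(1)}$. The expected number of last-round speakers is at most $p^{\alpha-(1-b)+2\gamma+o(1)}=O(p^{\alpha'})$. The new sequence is therefore cheap, and $\mathsf H(j-1,t,\alpha')$ gives $\mathbb E\|\Pi'q\|^2\to0$.

We finish with Maurey's sampling argument (Pisier, 1981). Put $w^*=(I+K^*)^{-1}q$, $x=K^*w^*$, and
$$\hat x=K_0w^*+\sum_{v\text{ sent}}\frac{\lambda\,(v^\top w^*)}{\varpi_v}\,v,$$
where the unrounded eigenvectors are used. Over the new coins, $\hat x$ has mean $x$. Eigenvectors of one matrix are orthogonal, and different matrices are sampled independently. Hence, given everything except the new coins, the mean of $\|\hat x-x\|^2$ is
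$$\sum_{v:\lambda>0}\lambda^2(v^\top w^*)^2(\varpi_v^{-1}-1)\le\eta\,w^{*\top}K^*w^*\le4\eta.$$
By (S.7), rounding moves $\hat x$ by $o(1)$ in expectation, and the rounded vector lies in the range of $\Pi'$. Thus, $\mathbb E\|(I-\Pi')x\|\to0$. Since $\|x\|\le2$,
$$\mathbb E\Psi(K^*)=\mathbb E\,x^\top q\le2\,\mathbb E\|\Pi'q\|+2\,\mathbb E\|(I-\Pi')x\|\to0.$$
Now (S.6) and (S.8) prove Lemma 3, and with it Proposition 2. ∎

### S4. Proof of Theorem 1

**Part (i).** Let $\beta=P(\Sigma)\mu_d$ and $\varrho=1/\cosh(N\theta)$. Put $x=\delta^{-2}\mu_d^\top\Sigma^{-1}R(\Sigma)\mu_d$, so that $|x|\le\varrho<1$. Then
$$\beta^\top\mu_d=\delta^2(1-x),\qquad\beta^\top\Sigma\beta\le\delta^2(1-2x+\varrho^2).$$
The identity $(1-x)^2-(1-\varrho^2)(1-2x+\varrho^2)=(x-\varrho^2)^2$ gives
$$\frac{\beta^\top\mu_d}{(\beta^\top\Sigma\beta)^{1/2}}\ge\delta(1-\varrho^2)^{1/2}=\delta\tanh(N\theta). \tag{S.9}$$

The score $(H-\mu_a)^\top\beta$ is normal in each class. Its Bayes threshold is $\log(\pi_2/\pi_1)\beta^\top\Sigma\beta/\beta^\top\mu_d$, and the resulting accuracy is $A$ evaluated at the left side of (S.9).

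By Proposition 1 and (C2), the errors $\hat\beta-\beta$, $\hat\mu_a-\mu_a$, and $\hat\mu_d-\mu_d$ are uniformly $o_p(1)$ in norm. The $z_l$ are independent of $\hat\beta$, so $\hat v/\hat\beta^\top\Sigma\hat\beta$ is distributed as $\chi_k^2/k$ and tends to one. Both $\beta^\top\mu_d$ and $\beta^\top\Sigma\beta$ are bounded away from zero and infinity. The conditional accuracy of $\hat\psi$ therefore differs from that of the population score by $o_p(1)$, uniformly. Taking expectations proves (i).

**Part (ii).** Let $N=rD$. Fix $c_1<c_1'<c_2'<c_2$ and $\delta'\in(\delta_0,\delta_1)$. Define $\theta'$ and $\tilde R$ as in (2.1), using $[c_1',c_2']$.

*A matrix of order $N+1$.* Let $\lambda_0<\dots<\lambda_N$ be the points of $[c_1',c_2']$ at which $\tilde R=\pm1/\cosh(N\theta')$. Let $\ell_i$ be the value at zero of the $i$th Lagrange polynomial for these points. Both $\ell_i$ and $\tilde R(\lambda_i)$ alternate in sign, and $\sum_i\ell_i\tilde R(\lambda_i)=1$. Hence, the numbers $\nu_i=|\ell_i|/\cosh(N\theta')$ are positive and sum to one. Every polynomial $F$ of degree at most $N$ with $F(0)=1$ satisfies
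$$1=\sum_i\ell_iF(\lambda_i)\le\cosh(N\theta')\Big\{\sum_i\nu_iF(\lambda_i)^2\Big\}^{1/2}. \tag{S.10}$$

Apply the Lanczos process to $\operatorname{diag}(\lambda_i)$, starting from $(\delta'\sqrt{\lambda_i\nu_i})_i$. In the resulting orthonormal basis, the matrix becomes a tridiagonal $J$ with positive off-diagonal entries. The starting vector becomes $u=g_1e_1$, with $g_1>0$ and $u^\top J^{-1}u=\delta'^2$.

Let $y$ be the projection of $J^{-1}u$, in the inner product defined by $J$, onto
$$\operatorname{span}(e_1,\dots,e_N)=\operatorname{span}(u,\dots,J^{N-1}u).$$
The squared length of the residual is $\delta'^2\sum_i\nu_iF(\lambda_i)^2$ for some $F$ as in (S.10). Thus, for a constant $\xi$,
$$Jy=u+\xi e_{N+1},\qquad y^\top Jy\le\delta'^2\tanh^2(N\theta'). \tag{S.11}$$

*A prior.* Write $J-c_1I=LL^\top$, where $L$ is lower bidiagonal, with entries $f_j=L_{jj}>0$ and $g_j=L_{j,j-1}>0$ for $j\ge2$. Choose $\sigma>0$ so that $g_j^2\sigma^2\le c_1$ for all $j\ge1$. Consider the chain with $d_j=\lfloor p/(\log p)^{N+1-j}\rfloor$ for $1\le j\le N$, and $d_{N+1}=p-\sum_{j=1}^Nd_j$. Because $d_{j-1}/d_j\to0$, we have $\|O_j^\top O_j-I\|=o_p(1)$.

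Define an observation with blocks $X_j\in\mathbb R^{d_j}$ by
$$X_j=f_j\varepsilon_j+g_j(O_j\varepsilon_{j-1}+\sigma w_j)+(c_1-g_j^2\sigma^2)^{1/2}w_j',\qquad1\le j\le N+1. \tag{S.12}$$
Here, $\varepsilon_0=1/2$ in class 1 and $\varepsilon_0=-1/2$ in class 2. The other $\varepsilon_j,w_j,w_j'$ are independent standard Gaussian vectors.

A machine in the chain can generate its LDA sample from (S.12). It reads $\varepsilon_{j-1}$ and $O_j\varepsilon_{j-1}+\sigma w_j$ from a row of $(E_{jl},Z_{jl})$, and takes the remaining variables from $\omega$. Thus, the given LDA rule can be run as a protocol on the chain. Making its words prefix-free costs a constant factor and $O(k)$ bits.

Let $V:\mathbb R^{N+1}\to\mathbb R^p$ map $e_j$ to $q_j$ placed in block $j$. Given the $O_j$, model (S.12) has
$$\mu_a=0,\qquad\mu_d=Vu,\qquad\Sigma=c_1I+\mathbf L\mathbf L^\top,$$
where $\mathbf L$ has diagonal blocks $f_jI$ and subdiagonal blocks $g_jO_j$. Bounding each block by its norm gives $\|\mathbf L\|\le\|L\|+o_p(1)$. Hence, $c_1I\preceq\Sigma\preceq\{c_2'+o_p(1)\}I$.

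We also have $V^\top V=I+o_p(1)$, $\mathbf LV=VL$, and $\mathbf L^\top V=VL^\top+o_p(1)$. It follows that $\Sigma V=VJ+o_p(1)$, and so
$$V^\top\Sigma^{-1}V\to_pJ^{-1}. \tag{S.13}$$
In particular, $\delta\to_p\delta'$, and the parameter lies in $\mathcal P_p$ with probability tending to one.

*Accuracy of an arbitrary classifier.* Generate the new observation $H$ by (S.12). For $x\in[0,1]$, put $H_x=H+x\xi\varepsilon_0Ve_{N+1}$. Let $a_p(x)$ be the probability that the trained classifier $\psi$ labels $H_x$ correctly, averaged over the prior. The training data do not depend on $x$.

For $x=1$, the two classes have covariance $\Sigma$ and mean difference $VJy$. No classifier beats the Bayes rule for this problem. By (S.11) and (S.13),
$$\limsup a_p(1)\le A\{\delta'\tanh(N\theta')\}. \tag{S.14}$$

We next show that $a_p(1)-a_p(0)\to0$. Fix the class of $H$, and define
$$\tilde\psi(X_1,\dots,X_N,z)=\mathbb E_{\varepsilon_{N+1}}\psi(X_1,\dots,X_N,z+f_{N+1}\varepsilon_{N+1}).$$
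Gaussian smoothing gives $\|\nabla_z\tilde\psi\|\le1/f_{N+1}$. For $H_x$, the argument $z$ is
$$g_{N+1}(O_{N+1}\varepsilon'+\sigma w_{N+1})+(c_1-g_{N+1}^2\sigma^2)^{1/2}w_{N+1}',\qquad\varepsilon'=\varepsilon_N+x\xi\varepsilon_0q_N/g_{N+1}.$$
Let $v$ be the gradient at this point. The contribution of this class to $|a_p'(x)|$ is at most $C\,\mathbb E|v^\top q_{N+1}|$.

Let $\mathbb E_0$ refer to the law under which $\varepsilon'$, rather than $\varepsilon_N$, is an independent standard Gaussian vector. On $\{\|q_N\|\le2\}$, the likelihood ratio has a bounded second moment. Therefore,
$$\mathbb E|v^\top q_{N+1}|\le C\{\mathbb E_0(v^\top q_{N+1})^2\}^{1/2}+o(1).$$

Under $\mathbb E_0$, the pair $(\varepsilon',O_{N+1}\varepsilon'+\sigma w_{N+1})$ is one row of link $N+1$ for an additional, exposed machine. The blocks $X_1,\dots,X_N$ are functions of $\varepsilon'$, links $1,\dots,N$, and independent randomness. The projection onto $v$ is therefore an admissible output of a cheap $r$-round protocol for link $N+1$ with $k+1$ machines.

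Proposition 2 gives $a_p'(x)\to0$ for each $x$. The derivatives are uniformly bounded, so $a_p(1)-a_p(0)\to0$. Finally, $\inf_{\mathcal P_p}\mathrm{Acc}(\psi)\le a_p(0)+o(1)$. Apply (S.14), and let $c_1'\downarrow c_1$, $c_2'\uparrow c_2$, and $\delta'\downarrow\delta_0$. This proves (ii).

Since $kp\log p=o(p^{2-c})$ for $c<1-a$, parts (i) and (ii) give (3.1). ∎

### S5. Proof of Theorem 2

It suffices to find $\hat\beta$ with $\|\hat\beta-\Sigma^{-1}\mu_d\|=o_p(1)$ uniformly. By the continuity argument in Section S4, the rule $\mathbb 1\{(H-\hat\mu_a)^\top\hat\beta>\log(m_2/m_1)\}$ then has accuracy $A(\delta)-o(1)$.

In case (a), compute $\hat\beta$ by Algorithm 1 with $r=1$. For each fixed $D$, Proposition 1 and (2.1) give
$$\limsup_{p\to\infty}\ \sup_{\mathcal P_p}\mathbb E\|\hat\beta-\Sigma^{-1}\mu_d\|^2\le\frac{\delta_1^2}{c_1\cosh^2(D\theta)}.$$
Let $D=D_p$ increase sufficiently slowly. The number of transmitted vectors does not depend on $D$.

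In case (b), each machine sends its class means and $z_l$. The matrix $\widetilde\Sigma=k^{-1}\sum_lz_lz_l^\top$ satisfies $\|\widetilde\Sigma-\Sigma\|=O_p(\sqrt{p/k})$ uniformly. Take $\hat\beta=\widetilde\Sigma^{-1}\hat\mu_d$. ∎
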